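# Conditional Generative Modeling of Gaussian LTI Systems over Arbitrary Horizons: Almost-Sure Bounds from a Single Dithered Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Mo introduced a behavioral Conditional Generative Model (CGM) for stochastic Linear Time-Invariant (LTI) systems. Their analysis assumes a stabilizing linear controller and fixed horizons, gives the rate $N^{-1/2+\delta}$ in the library size $N$, and leaves a truncation gap to the Kalman posterior. For minimal Gaussian systems with $(A,Q^{1/2})$ stabilizable and a known bound on the lag, we construct a CGM whose Kullback–Leibler divergence from the infinite-history Kalman posterior is almost surely $O(\log(1+\mathcal E\log\log N/N))$. Here $\mathcal E$ is the prediction horizon plus the signal energy of the query. The bound holds simultaneously for all horizons, histories and online feedback policies. The library is one trajectory whose input is the sum of a linear feedback of known order, a causal signal of bounded power, and a recorded white dither. Neither the plant nor this loop needs to be stable. On families of stable plants, we prove that no generator has a better joint order in $N$ and the horizon, except on a null set of parameters.

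## I. Introduction

Behavioral methods predict the outputs of an unknown LTI system by combining recorded trajectories. Without noise this is exact by Willems' lemma [2], which underlies controllers such as DeePC [3]. With noise, the object to be predicted is a conditional distribution.

Li and Mo [1] sample this distribution by drawing the combination weights at random. Their main result [1, Theorem 4] states that the mean coefficients and covariance of the samples converge almost surely, at rate $N^{-1/2+\delta}$ for every $\delta>0$, to those of a finite-window Kalman filter (KF). A second result [1, Theorem 6] bounds the remaining gap to the full-history KF by a term exponentially small in the window length. The convergence in $N$ is for fixed windows, and the data must come from a stabilizing linear controller. Sasfi et al. [4] obtain a closely related predictive law, with a finite-sample confidence bound, for Gaussian nominal trajectories that are independent of the noise.

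Several of these restrictions have been studied separately. Feedback biases subspace predictors, and instrumental variables or one-step predictors remove the bias in stabilized loops [6]–[8]. Al-Tawaha et al. [9] use instruments to estimate Laurent and Markov parameters of unstable plants under an unknown stabilizing controller. Iterated-logarithm rates are classical for stationary ARMAX estimation [10]. Guarantees for learning the KF or the Markov parameters extend to non-explosive systems [11], [12]. With repeated explosive roots, least squares can be inconsistent even when the state is observed [13], [14].

A generator faces two further difficulties. It needs the noise law as well as the dynamics, and on explosive data the residuals of a model with error $N^{-1/2}$ can diverge. It must also control the accumulation of error over the horizon.

This paper makes three contributions.

- We change the prior on the weights in the sampler of [1], using the recorded dither. For fixed windows, the new sampler converges to the diffuse-prior KF at the almost-sure rate $\sqrt{\log\log N/N}$. This holds for every minimal plant, under any linear feedback plus any causal input of bounded power (Theorem 2).
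- When $(A,Q^{1/2})$ is stabilizable, two short windows suffice to generate futures of any length given the entire past. The divergence from the Kalman posterior has no truncation term, and it grows only logarithmically with the horizon and signal energy (Theorem 3).
- We prove a lower bound for all generators, for almost every input gain of any stable minimal plant (Theorem 4). It matches Theorem 3 along every sequence of horizons. In this setting, $N/\log\log N$ is the critical horizon for almost-sure convergence in total variation.

The results are asymptotic in $N$ and concern single-trajectory libraries. Correlating data with an external signal is a classical instrumental-variable idea. The description of noise modulo the deterministic behavior comes from [4], [5]. Mixing over parameters to obtain logarithmic divergence is standard in universal prediction [15], [16], and iterated-logarithm lower bounds for time-uniform estimation appear in [17], [18]. The main step here is an estimate that recovers the behavior and the noise law together, whatever the closed-loop spectrum.

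*Paper Structure:* Section II states the problem, Section III constructs the CGM, and Section IV gives the guarantees. Sections V and VI discuss non-Gaussian noise and control, and Section VII concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathrm{col}$ stacks vectors, and KL and TV denote Kullback–Leibler divergence and total variation distance. For $N\ge3$, let
$$\epsilon_N=\sqrt{\log\log N/N}.$$
Bounds written with $O(\cdot)$, or with generic constants $0<c,\bar c<\infty$, hold almost surely for all large $N$. The constants may depend on the system, the offline experiment and its sample path, but not on $N$.

## II. Problem Formulation

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and unknown parameters.

**Assumption 1.** The triple $(A,B,C)$ is minimal. The sequences $w_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,R)$ are i.i.d. and mutually independent, with $Q\succeq0$ and $R\succ0$. An integer $\ell$ is known for which $\mathrm{col}(C,\dots,CA^{\ell-1})$ has rank $n$.

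Write $s_t=\mathrm{col}(u_t,y_t)$. For a window length $L>\ell$, let $\mathbf s_t=\mathrm{col}(s_t,\dots,s_{t+L-1})$, and let $\mathscr B_L$ be the subspace of noise-free windows. Let $e_t$ be the window produced by the noise at times $t,\dots,t+L-1$ from zero state and zero input. However the inputs are chosen,
$$\mathbf s_t-e_t\in\mathscr B_L.\tag{2}$$

Let $S=\mathbb E(e_te_t^\top)$, and let the rows of $\mathcal K$ be an orthonormal basis of $\mathscr B_L^\perp$. Inputs are free in $\mathscr B_L$, so every nonzero vector in $\mathscr B_L^\perp$ has a nonzero output part. Since $R\succ0$, it follows that $\Gamma=\mathcal KS\mathcal K^\top\succ0$. Define $\Omega_L=\mathcal K^\top\Gamma^{-1}\mathcal K$. Then
$$\ker\Omega_L=\mathscr B_L,\qquad \Omega_LSr=r\quad\text{for } r\in\mathscr B_L^\perp.\tag{3}$$

For the full-history benchmark, we use the same condition as [1, Theorem 6].

**Assumption 2.** The pair $(A,Q^{1/2})$ is stabilizable.

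The filtering Riccati equation then has a stabilizing solution $P$ [19]. Put $\Lambda=CPC^\top+R$, $K=APC^\top\Lambda^{-1}$ and $\bar A=A-KC$. The steady-state KF gives the law of $y_t$ given the entire past:
$$y_t\sim\mathcal N\Big(\sum_{k\ge1}G_k^*s_{t-k},\,\Lambda\Big),\qquad G_k^*=C\bar A^{k-1}[B\ \ K].\tag{4}$$

**Definition 1 (Query).** A query consists of an online history $(s_t)_{t\le0}$, a horizon $T\ge1$, and a policy. The policy draws $u_t$ from a distribution that may depend on $y_t$ and on all earlier samples. The law of $(s_1,\dots,s_T)$ obtained by alternating (4) with the policy is denoted by $p_{\rm sys}$.

A prescribed future input $u_f$ is a special policy, for which $p_{\rm sys}$ is the infinite-history posterior used in [1]. A finite history padded with zeros corresponds to a KF initialized with $\mathcal N(0,P)$. The online experiment has its own noise, independent of the library.

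### A. Trajectory Library Construction

**Assumption 3.** The library is one trajectory of (1), with
$$u_t=C_c\phi_t+D_cy_t+\psi_t+\nu_t,\qquad \phi_{t+1}=A_c\phi_t+B_cs_t,\tag{5}$$
where $\phi_t\in\mathbb R^{n_c}$ and the controller matrices are arbitrary. Moreover:

1. The dither $\nu_t\sim\mathcal N(0,R_\nu)$, with $R_\nu\succ0$, is i.i.d. and independent of $(w,v)$. The signals $u,y,\nu$ are recorded, and $n_c$ is known.
2. There is a filtration $(\mathcal G_t)$ such that $(x_1,\phi_1)$ is $\mathcal G_0$-measurable, and $(w_t,v_t,\nu_t)$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$.
3. The signal $\psi_t$ is measurable with respect to $\mathcal G_{t-1}\vee\sigma(v_t)$, and $\sup_N N^{-1}\sum_{t\le N}\|\psi_t\|^2<\infty$ almost surely.

This includes the controllers of [1], destabilizing linear controllers, and white-noise excitation of an unstable plant. Taking $n_c=0$ and $D_c=0$ covers every dithered nonlinear or adaptive policy whose input has bounded power.

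**Remark 1 (Closed-loop bias).** A change of sampler is needed even for stable loops. Take $A=Q=0$, $B=C=R=R_\nu=1$, $\phi_{t+1}=y_t$ and $u_t=\phi_t/2+\nu_t$. With one past sample and two future samples, the method of [1] regresses $y_2$ on $(\phi_1,u_1,y_1,u_2,u_3)$. Here
$$y_2=u_1+v_2,\qquad u_3=u_1/2+v_2/2+\nu_3,$$
and $(v_2,\nu_3)$ is independent of the first four regressors. The limiting coefficient of $u_3$ is therefore $(1/2)/(5/4)=2/5$, whereas its KF coefficient is zero. Thus [1, Theorem 4], as stated in the November 2025 version, can fail under feedback when $T\ge2$. This is an instance of the bias studied in [6]–[8].

## III. Conditional Generative Model

### A. Sampling a Fixed Window

Let $L=T_{ini}+T$ and $W=[\mathbf s_1\ \cdots\ \mathbf s_N]$. Split a window into its last $T$ outputs $y_f$ and the remaining entries $z$. Thus $z$ contains the past samples and $u_f$. Split the rows of $W$ accordingly into $Y_f$ and $Z$.

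Fix $h\ge n+n_c+L$. Since $n\le p\ell$, the choice $h=p\ell+n_c+L$ is always available. Let $J=[J_{-h}\ \cdots\ J_h]$, where row $i$ of $J_k\in\mathbb R^{N\times m}$ equals $\nu_{i-k}^\top$ if $h<i-k\le N-h$, and is zero otherwise. We draw
$$\alpha\sim\mathcal N\Big(0,\ \frac1NI+\frac{JJ^\top}{\epsilon_NN^2}\Big)\ \text{ conditioned on }Z\alpha=z,\qquad \bar y_f=Y_f\alpha.\tag{6}$$
In comparison, [1] uses the covariance $I/N$ and an extra constraint involving the controller states.

Let $V=WJ/N$. Its blocks are the correlations
$$V_k=\frac1N\sum_{t=h+1}^{N-h}\mathbf s_{t+k}\nu_t^\top,\qquad |k|\le h.$$
Given the library, and before conditioning on $z$, the covariance of $W\alpha$ is
$$M_L=\frac1NWW^\top+\frac1{\epsilon_N}VV^\top.\tag{7}$$
If $M_L\succ0$, then $\bar y_f\sim\mathcal N(\Theta^{(N)}z,\Sigma^{(N)})$ with
$$\Sigma^{(N)}=\big((M_L^{-1})_{ff}\big)^{-1},\qquad \Theta^{(N)}=-\Sigma^{(N)}(M_L^{-1})_{fz}.\tag{8}$$
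The subscripts $f$ and $z$ select the entries of $y_f$ and $z$.

The columns of $V$ are nearly noise-free trajectories. Their large weight in (7) makes the prior nearly flat along $\mathscr B_L$, which removes the influence of the offline controller.

### B. Sampling over Arbitrary Horizons

Consider parameters $\vartheta=(\theta,\gamma_0,\dots,\gamma_\ell)$, with $\theta\in\mathbb R^{p\times\ell(m+p)}$, $\gamma_j\in\mathbb R^{p\times p}$ and $\gamma_0$ symmetric. They form a Euclidean space of some dimension $d_\vartheta$. Define the residuals
$$\varepsilon_t=y_t-\theta\,\mathrm{col}(s_{t-\ell},\dots,s_{t-1}).\tag{9}$$

The model $q_\vartheta$ treats $\varepsilon$ as a centered stationary Gaussian process. Its autocovariances are $\mathbb E(\varepsilon_{t+j}\varepsilon_t^\top)=\gamma_j$ for $0\le j\le\ell$, and zero for $j>\ell$. At each step, it draws $\varepsilon_t$ given all earlier residuals, solves (9) for $y_t$, and obtains $u_t$ from the policy. This is an overparametrized ARMAX model, and it requires no order selection.

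**Algorithm 1 (CGM for arbitrary queries).**

1. Compute (8) with $(T_{ini},T)=(\ell,1)$. Let $\hat\theta$ consist of the columns of $\Theta^{(N)}$ that multiply the past samples, and put $\hat a=[-\hat\theta\ \ 0_{p\times m}\ \ I_p]$.
2. For $0\le j\le\ell$, put $\hat a_j=[0_{p\times j(m+p)}\ \ \hat a\ \ 0_{p\times(\ell-j)(m+p)}]$ and
$$\hat\gamma_j=\hat a_j\big(M_{2\ell+1}^{-1}+\epsilon_NI\big)^{-1}\hat a_0^\top.$$
Let $\hat\vartheta=(\hat\theta,\hat\gamma_0,\dots,\hat\gamma_\ell)$.
3. For each requested trajectory, draw $\vartheta$ from the law $\pi_N$, defined as $\mathcal N(\hat\vartheta,\epsilon_N^2I)$ conditioned on $\|\vartheta-\hat\vartheta\|\le\sqrt{\epsilon_N}$.
4. Generate the whole trajectory from $q_\vartheta$.

Given the library, the output law is $q_N=\int q_\vartheta\,\pi_N(d\vartheta)$. If an inverse does not exist, or the drawn autocovariances do not have a positive definite spectral density, the algorithm returns standard normal outputs. Under Assumptions 1–3, almost surely this fallback is not used for large $N$.

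## IV. Performance Analysis

### A. Convergence of the Conditional Distribution

For prescribed inputs and an initial state with law $\mathcal N(0,\Sigma)$, write the KF law of $y_f$ given $z$ as $\mathcal N(\eta_f(\Sigma)z,\mathcal Y_f(\Sigma))$. We first describe its limit under a diffuse prior.

**Proposition 1.** *Let Assumption 1 hold, let $T_{ini}\ge\ell$, and write $\Omega=\Omega_L$. Then $\Omega_{ff}\succ0$, and as $\sigma\to\infty$,*
$$\eta_f(\sigma I)\to\eta_f^\infty:=-\Omega_{ff}^{-1}\Omega_{fz},\qquad \mathcal Y_f(\sigma I)\to\mathcal Y_f^\infty:=\Omega_{ff}^{-1}.$$

**Theorem 2 (Fixed windows).** *Let Assumptions 1 and 3 hold. For every fixed $L>\ell$, almost surely $M_L\succ0$ for all large $N$, and*
$$\|M_L^{-1}-\Omega_L\|=O(\epsilon_N).\tag{10}$$
*Consequently, for fixed $T_{ini}\ge\ell$ and $T\ge1$,*
$$\|\Theta^{(N)}-\eta_f^\infty\|+\|\Sigma^{(N)}-\mathcal Y_f^\infty\|=O\Big(\sqrt{\frac{\log\log N}{N}}\Big)\quad\text{a.s.}$$

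The proofs are in Appendices I and II. No condition is placed on the eigenvalues or Jordan structure of the plant or of the offline loop. Unlike the limit stated in [1], this limit does not depend on the offline controller.

**Remark 2 (Recording the controller state instead).** In the single-trajectory setting of [1], the dither need not be recorded. There $u_t=C_c\phi_t+\nu_t$, the loop is stable, and $\phi_t$ is recorded.

The stationary covariance of $\phi_t$ is positive definite, because that controller is controllable from $y$ and $R\succ0$. The law of the iterated logarithm for stationary ergodic square-integrable martingale differences [20] gives $N^{-1}\sum_{t\le N}\nu_t\phi_t^\top=O(\epsilon_N)$; the initial transient contributes $O(1/N)$. Least squares therefore estimates $C_c$ within $O(\epsilon_N)$. Since the data have bounded power, replacing $\nu_t$ by the regression residuals changes $V$ by $O(\epsilon_N)$. Such a change preserves Lemmas 6 and 7, and hence Theorems 2 and 3.

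### B. Optimality Gap with the KF

The following theorem is the main result. It is proved in Appendix III.

**Theorem 3 (All horizons, histories and policies).** *Let Assumptions 1–3 hold. There is $\rho\in(0,1)$, depending only on the plant and $\ell$, with the following property. For a query, define*
$$\mathcal E=T+\sum_{k\ge0}\rho^k\|s_{-k}\|^2+\mathbb E_{p_{\rm sys}}\sum_{t=1}^T\|s_t\|^2.$$
*Almost surely, there are finite $\bar c$ and $N_0$ such that, for every $N\ge N_0$ and every query with $\mathcal E<\infty$, Algorithm 1 satisfies*
$$\mathrm{KL}(p_{\rm sys}\,\|\,q_N)\le\bar c\,\log\Big(1+\mathcal E\,\frac{\log\log N}{N}\Big).\tag{11}$$

For a fixed query, Pinsker's inequality gives total variation error $O(\epsilon_N)$ with respect to the full-history posterior. The library windows have length at most $2\ell+1$ regardless of the query, and $T$ may exceed $N$.

For queries of bounded power, meaning $\mathcal E=O(T)$, we obtain
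$$\mathrm{KL}=O\big(\log(1+T\epsilon_N^2)\big),\qquad \mathrm{TV}=O\big(\min\{1,\epsilon_N\sqrt T\}\big).\tag{12}$$

### C. A Matching Lower Bound

A generator that guesses one plant is exact for that plant, so a lower bound must allow exceptional parameters. We show that both orders in (12) are optimal outside a null set.

**Theorem 4 (Lower bound).** *Fix a system satisfying Assumption 1 with $A$ stable, and consider the plants $(A,\beta B,C,Q,R)$ with $\beta\ne0$. Collect the library with $u_t=\nu_t$ and $x_1\sim\mathcal N(0,P)$. There are a bounded history, a bounded prescribed future input, and a deterministic $c>0$ with the following property.*

*Let $T_N\ge1$ be any deterministic sequence. Let $\tilde q_N$ be any law for the next $T_N$ outputs that depends measurably on the first $N+L-1$ recorded samples, with $L$ fixed. Then, for Lebesgue-almost every $\beta$, almost surely,*
$$\limsup_{N\to\infty}\frac{\mathrm{KL}(p_{\rm sys}\|\tilde q_N)}{\log(1+T_N\epsilon_N^2)}\ge c,\qquad \limsup_{N\to\infty}\frac{\mathrm{TV}(p_{\rm sys},\tilde q_N)}{\min\{1,\epsilon_N\sqrt{T_N}\}}\ge c.$$

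The proof is in Appendix IV. These experiments satisfy Assumptions 1–3, and their queries have bounded power. On this family, Algorithm 1 converges almost surely in total variation when $T_N=o(N/\log\log N)$. If $\liminf T_N\log\log N/N>0$, every generator fails to do so for almost every $\beta$.

## V. Extension to Systems with Non-Gaussian Noise

Without Gaussian noise, (4) gives the best linear predictor and its error covariance [19]. Write the one-step law of $q_\vartheta$ as $\mathcal N(\sum_{k\ge1}G_k(\vartheta)s_{t-k},\Lambda(\vartheta))$.

**Proposition 5.** *In Assumptions 1 and 3, replace the Gaussian laws by zero-mean laws with the same covariances, where $w_t$ and $v_t$ have finite fourth moments. Then Theorem 2 remains valid. If Assumption 2 also holds, then almost surely*
$$\sup_{k\ge1}\rho^{-k}\|G_k(\hat\vartheta)-G_k^*\|+\|\Lambda(\hat\vartheta)-\Lambda\|=O(\epsilon_N).$$

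Indeed, Appendix II and Lemma 10 use only independence and these moments, while Lemmas 11 and 12 concern covariances alone. We do not claim (11) for the non-Gaussian posterior.

## VI. Consequences for Predictive Control

Theorem 3 holds for all policies on one event of probability one. It therefore applies to a policy designed from the same library, for example by scenario optimization. For every such policy and every measurable set $\mathcal A$ of trajectories,
$$|p_{\rm sys}(\mathcal A)-q_N(\mathcal A)|\le\bar c\,\epsilon_N\sqrt{\mathcal E}.$$
In particular, this bounds the error in the probability of violating a constraint anywhere on the horizon. The energy $\mathcal E$ is evaluated on the true plant, so the bound does not by itself certify stability.

## VII. Conclusion

Under Assumptions 1–3, one dithered trajectory suffices to sample the full-history Kalman posterior with divergence $O(\log(1+\mathcal E\log\log N/N))$, uniformly over queries. No stabilizing controller is needed, and the order is optimal on the stable families of Theorem 4. We have not quantified the constants or $N_0$. The analysis also assumes exact arithmetic, which matters for explosive libraries.

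## Appendix I: Proof of Proposition 1

A noise-free window with $z=0$ has zero initial state, since $T_{ini}\ge\ell$. It is therefore zero, and (3) gives $\Omega_{ff}\succ0$.

Stack the inputs and outputs of a window as $u$ and $y$. Then $y-Hu\sim\mathcal N(0,S_y+\sigma OO^\top)$, where $H$ is the input-response matrix, $O$ is the observability matrix, and $S_y\succ0$ is the output block of $S$.

Let $\mathcal K_y$ consist of the output columns of $\mathcal K$. Then $\mathcal K\mathbf s=\mathcal K_y(y-Hu)$, $\ker\mathcal K_y=\operatorname{range}O$ and $\Gamma=\mathcal K_yS_y\mathcal K_y^\top$. With $\tilde O=S_y^{-1/2}O$, the matrix $(I+\sigma\tilde O\tilde O^\top)^{-1}$ tends to the orthogonal projector onto $(\operatorname{range}\tilde O)^\perp$. Hence
$$(S_y+\sigma OO^\top)^{-1}\to\mathcal K_y^\top\Gamma^{-1}\mathcal K_y.$$
The quadratic form in the Gaussian density thus tends to $\mathbf s^\top\Omega\mathbf s$. Completing the square in $y_f$ proves the claim. ∎

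## Appendix II: Proof of Theorem 2

All signals in this appendix belong to the library. Put $\omega_t=\mathrm{col}(w_t,v_t)$, $\mu_t=\psi_t+\nu_t$ and $\xi_t=\mathrm{col}(x_t,\phi_t)$. Equations (1) and (5) give constant matrices $F$ and $\mathcal O$ such that
$$\xi_{t+1}=F\xi_t+f_t,\qquad \mathbf s_t=\mathcal O\xi_t+f_t'.\tag{13}$$
Here $f_t$ is a fixed linear function of $(\mu_t,\omega_t)$, and $f_t'$ is a fixed linear function of $(\mu_i,\omega_i)_{t\le i<t+L}$. Both have bounded power almost surely.

Let $E=[e_1\ \cdots\ e_N]$. We decompose each vector as $r=r_0+r_1$, with $r_0\in\mathscr B_L^\perp$ and $r_1\in\mathscr B_L$. All constants and thresholds below are uniform in $r$.

### A. Correlations with the Dither

**Lemma 6.** *We have $N^{-1}EE^\top=S+O(\epsilon_N)$, $\mathcal KV=O(\epsilon_N)$ and $\mathcal KM_L\mathcal K^\top=\Gamma+O(\epsilon_N)$.*

*Proof.* By the Hartman–Wintner law of the iterated logarithm, averages of centered i.i.d. variables with finite variance are $O(\epsilon_N)$. The matrices $e_te_t^\top$ are i.i.d. along each residue class modulo $L$, which gives the first claim.

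For fixed $j\ge-h$, the products $\omega_{t+j}\nu_t^\top$ are centered and i.i.d. in $t$. Thus
$$\frac1N\sum_{t=h+1}^{N-h}\omega_{t+j}\nu_t^\top=O(\epsilon_N).\tag{14}$$
By (2), $\mathcal KW=\mathcal KE$. The other claims now follow from (14) and (7). ∎

**Lemma 7.** *We have $\|r_1\|\le\bar c\,(\|V^\top r\|+\epsilon_N\|r\|)$.*

*Proof.* Let $\sum_{j=0}^{n+n_c}\chi_j\lambda^j$ be the monic characteristic polynomial of $F$, and let $d=n+n_c+L\le h$. The Cayley–Hamilton theorem eliminates the state from (13), giving constant matrices $\Psi_i,\Psi_i'$ with
$$\sum_j\chi_j\mathbf s_{t+j}=\sum_{i=0}^{d-1}(\Psi_i\mu_{t+i}+\Psi_i'\omega_{t+i}).\tag{15}$$

We first show that the range of $\Psi=[\Psi_0\ \cdots\ \Psi_{d-1}]$ contains $\mathscr B_L$. Suppose $r^\top\Psi=0$. By controllability, every element of $\mathscr B_L$ is a window of a noise-free trajectory that vanishes in the remote past. The noise-free loop produces that trajectory from rest if we choose $\mu_t=u_t-C_c\phi_t-D_cy_t$. By (15), $r^\top\mathbf s_t$ then satisfies a homogeneous monic recurrence and vanishes in the remote past. It is identically zero, so $r\perp\mathscr B_L$.

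Next, let $\hat\mu_k=N^{-1}\sum_{t=h+1}^{N-h}\mu_{t+k}\nu_t^\top$ for $|k|<d$. These matrices are bounded, by Cauchy–Schwarz. For $k\le0$, the terms $\psi_{t+k}\nu_t^\top$ are local martingale differences for the filtration $\mathcal G_t\vee\sigma(v_{t+1})$. Bounded power gives $\sum_t\|\psi_t\|^2/t^2<\infty$, so their averages tend to zero by the martingale strong law [21]. Consequently, $\hat\mu_0\to R_\nu$, and $\hat\mu_k\to0$ for $k<0$.

The matrix $\mathcal M_N=[\hat\mu_{i-k}]_{0\le i,k<d}$ is therefore within $o(1)$ of a bounded block lower-triangular matrix with diagonal blocks $R_\nu$. Hence $\|\mathcal M_N^{-1}\|=O(1)$.

Apply (15) at time $t-k$, multiply by $\nu_t^\top$, and average. By (14),
$$\sum_j\chi_jV_{j-k}=\sum_i\Psi_i\hat\mu_{i-k}+O(\epsilon_N),\qquad 0\le k<d.$$
Thus $\Psi=VX\mathcal M_N^{-1}+O(\epsilon_N)$ for a constant matrix $X$. The range inclusion gives $\|r_1\|\le\bar c\|\Psi^\top r\|$, and the lemma follows. ∎

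### B. Unstable Modes Cannot Cancel the Noise

The next lemma is a weak form of the self-normalized bound of Lai and Wei [22].

**Lemma 8.** *Let $\zeta_t$ be $\mathcal G_{t-1}$-measurable and grow at most polynomially, almost surely. Put $U_N=I+\sum_{t\le N}\zeta_t\zeta_t^\top$. Then*
$$\Big\|U_N^{-1/2}\sum_{t\le N}\zeta_te_t^\top\Big\|^2=O(\sqrt N).$$

*Proof.* By linearity, it suffices to replace $e_t$ by one coordinate $o_t$ of $\omega_{t+j}$, where $j\ge0$. Let $\sigma^2$ be its variance. Put $X_t=\|U_t^{-1/2}\sum_{i\le t}\zeta_io_i\|^2$ and $d_t=\log\det U_t$.

Since $U_t\succeq U_{t-1}$ and $\zeta_t^\top U_t^{-1}\zeta_t=1-\det U_{t-1}/\det U_t$,
$$\mathbb E(X_t\mid\mathcal G_{t+j-1})\le X_{t-1}+\sigma^2(d_t-d_{t-1}).$$
As $d_t=O(\log t)$, summation by parts gives $\sum_t(d_t-d_{t-1})/\sqrt t<\infty$. The Robbins–Siegmund theorem [23] states that a nonnegative adapted process converges if its conditional increments are bounded above by an almost surely summable nonnegative predictable sequence. Applying it to $X_t/\sqrt t$ proves the claim. ∎

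**Lemma 9.** *We have*
$$N^{-1/2}\|W^\top r\|\ge(r_0^\top Sr_0)^{1/2}-\bar c\|r_1\|-\bar c\epsilon_N\|r\|.$$

*Proof.* Split $\xi_t$ into components $\xi_t^s$, $\zeta_t$ and $\xi_t^u$, corresponding to the eigenvalues of $F$ inside, on and outside the unit circle. Young's convolution inequality gives $\sum_{t\le N}\|\xi_t^s\|^2=O(N)$. The component $\zeta_t$ is $\mathcal G_{t-1}$-measurable and grows at most polynomially. Solving the explosive part backwards gives
$$\xi_t^u=F_u^{t-N}\xi_N^u-\sum_{j=t}^{N-1}F_u^{t-1-j}f_j^u.$$
Since $F_u^{-1}$ is stable, the second term also has total energy $O(N)$ on $1\le t\le N$.

Let $X=[\zeta_1\ \cdots\ \zeta_N]$. Using (2) for $r_0$ and (13) for $r_1$, we obtain
$$W^\top r=E^\top r_0+X^\top a+b+g,\tag{16}$$
where $\|a\|\le\bar c\|r_1\|$ and $\|b\|\le\bar c\sqrt N\|r_1\|$. The entries $g_t$ are obtained by applying one linear functional, independent of $t$, to $F_u^{t-N}\xi_N^u$.

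The sequence $j\mapsto g_{N-j}$ satisfies the stable recurrence given by the characteristic polynomial of $F_u^{-1}$. Its initial values are bounded by $\|g\|$. Hence $|g_t|\le\bar c\rho_0^{N-t}\|g\|$ for some $\rho_0<1$. Moreover, (16) gives $\|g\|\le\|W^\top r\|+N^{\bar c}\|r\|$.

Let a prime denote restriction to the first $N'=N-\lceil\sqrt N\rceil$ times. Since $\rho_0^{\sqrt N}$ decays faster than every power of $N$,
$$\|g'\|\le N^{-1}(\|W^\top r\|+\|r\|).\tag{17}$$
Minimizing over $a$, and applying Lemmas 6 and 8 at time $N'$, gives
$$\begin{aligned}
\|E'^\top r_0+X'^\top a\|^2+\|a\|^2&\ge\|E'^\top r_0\|^2-\|U_{N'}^{-1/2}X'E'^\top r_0\|^2\\
&\ge N(1-\bar c\epsilon_N)\,r_0^\top Sr_0.
\end{aligned}\tag{18}$$
The last step uses $r_0^\top Sr_0\ge c\|r_0\|^2$ and $\sqrt N=O(N\epsilon_N)$.

Restrict (16) to the first $N'$ times. The triangle inequality, (17) and (18) yield
$$(1+N^{-1})\|W^\top r\|\ge\sqrt N(1-\bar c\epsilon_N)(r_0^\top Sr_0)^{1/2}-\|a\|-\|b\|-N^{-1}\|r\|.$$
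Dividing by $\sqrt N(1+N^{-1})$ proves the lemma. ∎

### C. Convergence of the Precision Matrix

Lemmas 9 and 7 respectively imply
$$N^{-1}\|W^\top r\|^2\ge r_0^\top Sr_0-\bar c\|r_0\|\|r_1\|-\bar c\epsilon_N\|r\|^2,$$
$$\epsilon_N^{-1}\|V^\top r\|^2\ge c\epsilon_N^{-1}\|r_1\|^2-\epsilon_N\|r\|^2.$$
The cross term is at most $\frac c2\epsilon_N^{-1}\|r_1\|^2+O(\epsilon_N)\|r_0\|^2$. Let $\Pi$ be the orthogonal projector onto $\mathscr B_L$. Adding the two inequalities and adjusting the constants gives
$$M_L\succeq(1-\bar c\epsilon_N)\mathcal K^\top\Gamma\mathcal K+c\epsilon_N^{-1}\Pi\succ0.$$
The two terms act on complementary orthogonal subspaces. Therefore
$$\mathcal K^\top(\mathcal KM_L\mathcal K^\top)^{-1}\mathcal K\ \preceq\ M_L^{-1}\ \preceq\ (1-\bar c\epsilon_N)^{-1}\Omega_L+c^{-1}\epsilon_N\Pi.$$
The left inequality holds because its left side, multiplied by $M_L^{1/2}$ on both sides, is an orthogonal projector. By Lemma 6, both bounds equal $\Omega_L+O(\epsilon_N)$. This proves (10). The rest of Theorem 2 follows from (8) and Proposition 1. ∎

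## Appendix III: Proof of Theorem 3

Take $\Omega=\Omega_{\ell+1}$, with $f$ indexing the last output, and put $a=\Omega_{ff}^{-1}\Omega_{f\cdot}$. Its rows lie in $\mathscr B_{\ell+1}^\perp$. A window in which only the last input is nonzero belongs to $\mathscr B_{\ell+1}$. Hence $a=[-\theta^*\ \ 0\ \ I]$ for some $\theta^*$.

By (2), the residual $\varepsilon_t=a\mathbf s_{t-\ell}=ae_{t-\ell}$ is stationary and $\ell$-dependent. Let $\gamma_j^*$ be its autocovariances, and put $\vartheta^*=(\theta^*,\gamma_0^*,\dots,\gamma_\ell^*)$. By (3),
$$\mathbb E(\varepsilon_t\,r^\top\mathbf s_{t-\ell})=aSr=\Omega_{ff}^{-1}r_f\qquad\text{for }r\in\mathscr B_{\ell+1}^\perp.\tag{19}$$
In particular, $\gamma_0^*=\Omega_{ff}^{-1}\succ0$.

### A. Convergence of the Parameters

**Lemma 10.** *We have $\|\hat\vartheta-\vartheta^*\|=O(\epsilon_N)$.*

*Proof.* Theorem 2 gives $\hat a=a+O(\epsilon_N)$. Now take $L=2\ell+1$, with the corresponding $S$. Define $a_j$ by padding $a$ as in Algorithm 1, and put $X_j=Sa_j^\top$. The rows of $a_j$ lie in $\mathscr B_L^\perp$, so (2) and (3) give
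$$\Omega_LX_j=a_j^\top,\qquad X_j^\top\Omega_LX_0=a_jSa_0^\top=\gamma_j^*.$$

Let $\hat\Omega=M_L^{-1}+\epsilon_NI$. By (10), $\hat a_j^\top=\hat\Omega X_j+\Delta_j$ with $\Delta_j=O(\epsilon_N)$. Since $\|\hat\Omega^{-1}\|\le1/\epsilon_N$,
$$\hat\gamma_j=X_j^\top\hat\Omega X_0+X_j^\top\Delta_0+\Delta_j^\top X_0+\Delta_j^\top\hat\Omega^{-1}\Delta_0=\gamma_j^*+O(\epsilon_N).\qquad∎$$

### B. Relationship between the Limit and the KF

**Lemma 11.** *The spectral density of $\varepsilon$ is positive definite on the unit circle. Moreover, $G_k(\vartheta^*)=G_k^*$ and $\Lambda(\vartheta^*)=\Lambda$.*

*Proof.* Let $\lambda$ denote the delay, and write $\varepsilon_t=a(\lambda)s_t$. The KF innovation is $\iota_t=\Upsilon(\lambda)s_t$, where
$$\Upsilon(\lambda)=[0\ \ I]-\sum_{k\ge1}G_k^*\lambda^k.$$
This function is analytic on a neighborhood of the closed unit disc.

For any sequence $s$ vanishing in the remote past, the filter started from rest satisfies
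$$\hat x_{t+1}=A\hat x_t+Bu_t+K\iota_t,\qquad y_t=C\hat x_t+\iota_t.$$
This is (1) with noise $(K\iota_t,\iota_t)$. By (2), $a(\lambda)s_t=D(\lambda)\iota_t$ for a matrix polynomial $D$ of degree at most $\ell$ with $D(0)=I$. Thus
$$a(\lambda)=D(\lambda)\Upsilon(\lambda).\tag{20}$$
For the plant with zero input and initial covariance $P$, the innovations are white with covariance $\Lambda$. The spectral density of $\varepsilon$ is therefore $D\Lambda D^{\mathsf H}$, where $\mathsf H$ denotes the conjugate transpose.

We show that $D$ is nonsingular on the closed disc, by adapting the minimum-phase argument of linear prediction [24]. Suppose $v^{\mathsf H}D(\lambda_0)=0$, with $v\ne0$ and $|\lambda_0|\le1$. Then $\lambda_0\ne0$, and (20) gives
$$v^{\mathsf H}a(\lambda)=(1-\lambda/\lambda_0)\,b(\lambda)$$
for a row polynomial $b$ of degree at most $\ell-1$. Put $g_t=b(\lambda)s_t$.

On a noise-free trajectory starting from rest, $g_t=g_{t-1}/\lambda_0$, so $g_t=0$. By controllability, $b$ annihilates every noise-free window. On the noisy plant, $g_t$ is therefore a stationary function of the noise.

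The variable $g_{t-1}$ does not involve $y_t$. Applying (19) to its real and imaginary parts shows that it is uncorrelated with $\varepsilon_t$. From $g_t=v^{\mathsf H}\varepsilon_t+g_{t-1}/\lambda_0$, we obtain
$$\mathbb E|g_t|^2=v^{\mathsf H}\gamma_0^*v+|\lambda_0|^{-2}\,\mathbb E|g_t|^2.$$
This is impossible, since $\gamma_0^*\succ0$ and $|\lambda_0|\le1$.

Hence the spectral density is positive definite, and $D(\lambda)^{-1}\varepsilon_t$ is the innovation of $\varepsilon$, with covariance $\Lambda$. By (20), this innovation equals $\Upsilon(\lambda)s_t$. The one-step law of $q_{\vartheta^*}$ is therefore (4). ∎

**Lemma 12.** *There are $\rho\in(0,1)$ and a neighborhood $\mathcal U$ of $\vartheta^*$ on which $q_\vartheta$ is well defined, $\|G_k(\vartheta)\|\le\bar c\rho^k$, and*
$$\|G_k(\vartheta)-G_k^*\|\le\bar c\rho^k\|\vartheta-\vartheta^*\|,\qquad \|\Lambda(\vartheta)-\Lambda\|\le\bar c\|\vartheta-\vartheta^*\|.$$

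*Proof.* Set $\gamma_{-j}=\gamma_j^\top$. Let $\mathcal T=[\gamma_{j-i}]_{i,j\ge1}$ be the covariance operator of the past residuals, and let $\mathbf g=[\gamma_1\ \cdots\ \gamma_\ell\ 0\ \cdots]$. The next residual has prediction coefficients $\mathbf g\mathcal T^{-1}$ and error covariance $\gamma_0-\mathbf g\mathcal T^{-1}\mathbf g^\top$.

By Lemma 11, the spectral density is uniformly positive definite near $\vartheta^*$. There are thus $b>0$ and $\rho_0<1$ with $\|I-\mathcal T/b\|\le\rho_0$ throughout a neighborhood. As in the usual argument for banded inverses [25], expand
$$\mathcal T^{-1}=b^{-1}\sum_{k\ge0}(I-\mathcal T/b)^k.$$
The $k$th power has block bandwidth at most $k\ell$ and norm at most $\rho_0^k$. It differs from its value at $\vartheta^*$ by at most $\bar ck\rho_0^{k-1}\|\vartheta-\vartheta^*\|$.

Only terms with $k\ge|i-j|/\ell$ contribute to block $(i,j)$. For some $\rho<1$, that block is therefore bounded by $\bar c\rho^{|i-j|}$, and its change is bounded by $\bar c\rho^{|i-j|}\|\vartheta-\vartheta^*\|$. Multiplying by the finitely supported $\mathbf g$ and composing with the finite filter (9) proves the bounds. ∎

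### C. Divergence of the Generated Trajectory

Shrink $\mathcal U$ so that $\Lambda(\vartheta)\succeq\Lambda/2$ on it. By the Gaussian divergence formula, Lemma 12 and Cauchy–Schwarz, the divergence between the one-step laws at time $t$ is at most
$$\bar c\|\vartheta-\vartheta^*\|^2\Big(1+\sum_{k\ge1}\rho^k\|s_{t-k}\|^2\Big).$$
The policy kernels are the same under both laws and contribute nothing to the chain rule. Summing over $t$ gives, for every query,
$$\mathrm{KL}(p_{\rm sys}\|q_\vartheta)\le\bar c\,\mathcal E\,\|\vartheta-\vartheta^*\|^2,\qquad\vartheta\in\mathcal U.\tag{21}$$

By Lemma 10, for large $N$ the support of $\pi_N$ lies in $\mathcal U$ and contains the ball of radius $\epsilon_N$ around $\vartheta^*$. For any set $\mathcal V$ with $\pi_N(\mathcal V)>0$, we have $q_N\ge\pi_N(\mathcal V)\int q_\vartheta\,\pi_N(d\vartheta\mid\mathcal V)$. Convexity of KL and (21) give
$$\mathrm{KL}(p_{\rm sys}\|q_N)\le\log\frac1{\pi_N(\mathcal V)}+\bar c\,\mathcal E\int\|\vartheta-\vartheta^*\|^2\,\pi_N(d\vartheta\mid\mathcal V).\tag{22}$$

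Put $x=\mathcal E\epsilon_N^2$. If $x\le1$, take $\mathcal V$ to be the whole space. The integral is at most $2d_\vartheta\epsilon_N^2+2\|\hat\vartheta-\vartheta^*\|^2$, so (22) is at most $\bar cx$.

If $x>1$, take $\mathcal V$ to be the ball of radius $\mathcal E^{-1/2}<\epsilon_N$ around $\vartheta^*$. By Lemma 10, the density of $\pi_N$ on this ball is at least $c\epsilon_N^{-d_\vartheta}$. Hence $\pi_N(\mathcal V)\ge cx^{-d_\vartheta/2}$, and (22) is at most $\bar c+\frac{d_\vartheta}2\log x$.

Both bounds are at most a constant times $\log(1+x)$. No constant or threshold depends on the query, which proves (11). ∎

## Appendix IV: Proof of Theorem 4

### A. Reduction to a Gaussian Shift

The matrices $P,K,\Lambda,\bar A$ do not depend on $\beta$. Define
$$\tilde y_t=y_t-\sum_{k\ge1}C\bar A^{k-1}Ky_{t-k},\qquad g_t=\sum_{k\ge1}C\bar A^{k-1}Bu_{t-k},$$
where library signals are set to zero for $t\le0$. The transformation from $y$ to $\tilde y$ is causal, invertible and independent of $\beta$. In both the library and the query,
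$$\tilde y_t=\beta g_t+\iota_t,\qquad \iota_t\ \text{i.i.d. }\mathcal N(0,\Lambda).$$

Some $C\bar A^kB$ is nonzero, because $(\bar A,C)$ is observable and $B\ne0$. In the library, the ergodic theorem gives $N^{-1}\sum_{t\le N}g_t^\top\Lambda^{-1}g_t\to\kappa$ for a deterministic $\kappa>0$.

For the query, take zero past outputs and a periodic input on $\mathbb Z$ with $g_1\ne0$. A suitably placed impulse train with a long enough period has this property. Periodicity gives a constant $c_0\in(0,1]$ such that
$$I_N:=\sum_{t=1}^{T_N}g_t^\top\Lambda^{-1}g_t\ge c_0T_N.$$
Put $x_N=I_N\epsilon_N^2$. Since $\log(1+c_0x)\ge c_0\log(1+x)$, it suffices to prove both bounds with $x_N$ in place of $T_N\epsilon_N^2$.

Write $p_\beta$ for the law of the query. It has a sufficient statistic $\bar\beta\sim\mathcal N(\beta,1/I_N)$, and consequently
$$\mathrm{TV}(p_\beta,p_{\beta'})\ge\tfrac13\min\{1,\sqrt{I_N}\,|\beta-\beta'|\}.\tag{23}$$

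### B. One Law Can Approximate Only a Small Set of Plants

Let $\delta=\kappa^{-1/2}$ and $c_1=\min\{1,\delta\}/7$. For a constant $c_2\in(0,1/8]$ chosen below, define
$$\mathcal A_N=\{\beta:\mathrm{TV}(p_\beta,\tilde q_N)\le c_1\min\{1,\sqrt{x_N}\}\},$$
$$\mathcal A_N'=\{\beta:\mathrm{KL}(p_\beta\|\tilde q_N)\le c_2\log(1+x_N)\}.$$
By (23) and the triangle inequality, $\mathcal A_N$ has diameter at most $6c_1\epsilon_N\le\delta\epsilon_N$.

Suppose $\beta_1,\dots,\beta_M\in\mathcal A_N'$ are separated by at least $2/\sqrt{I_N}$. The events $\{|\bar\beta-\beta_i|<1/\sqrt{I_N}\}$ are disjoint, and the $i$th has $p_{\beta_i}$-probability at least $1/2$. One of them has $\tilde q_N$-probability at most $1/M$. The data-processing inequality gives
$$\tfrac12\log M-\log2\le c_2\log(1+x_N),$$
so $M\le4(1+x_N)^{1/4}$. Taking a maximal separated set, we cover $\mathcal A_N'$ by at most this many intervals, with total length at most
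$$16(1+x_N)^{1/4}x_N^{-1/2}\epsilon_N.\tag{24}$$

Choose $x_0\ge1$ so that (24) is at most $\delta\epsilon_N$ whenever $x_N\ge x_0$, and set $c_2=\min\{1/8,\,2c_1^2/x_0\}$. If $x_N<x_0$, Pinsker's inequality gives $\mathcal A_N'\subseteq\mathcal A_N$. In all cases, each of the two sets is covered by at most $4(1+x_N)^{1/4}$ intervals of total length at most $\delta\epsilon_N$.

### C. The True Parameter Escapes Infinitely Often

Give $\beta$ an independent standard normal prior, and put $N_k=(k!)^2$. Let $\mathcal H_k$ be the completed $\sigma$-algebra generated by the whole dither and the first $N_k+L-1$ library outputs. The posterior of $\beta$ is $\mathcal N(m_k,\sigma_k^2)$, where $\sigma_k$ depends only on the dither and $\sigma_k^2\sim1/(\kappa N_k)$. Therefore
$$\delta\epsilon_{N_k}\sim\sigma_k\sqrt{\log k},\qquad \sigma_{k+1}/\sigma_k\sim1/k.$$
Given $\mathcal H_k$, the next posterior mean has law $\mathcal N(m_k,\tau_k^2)$, with $\tau_k^2=\sigma_k^2-\sigma_{k+1}^2\sim\sigma_k^2$.

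Let $\mathcal C_k$ denote either $\mathcal A_{N_k}$ for all $k$, or $\mathcal A'_{N_k}$ for all $k$. We show that almost surely $\beta\notin\mathcal C_k$ infinitely often.

First suppose that $\mathcal C_k=\mathcal A'_{N_k}$ and that $x_{N_k}\ge k$ for infinitely many $k$. Along this deterministic subsequence, (24) shows that $\mathcal C_k$ has Lebesgue measure $o(\sigma_k)$. Its posterior probability tends to zero, and so does $\mathbb P(\beta\in\mathcal C_k)$ by dominated convergence. Fatou's lemma gives the claim.

In the remaining cases, $\mathcal C_k$ is covered by $O(k^{1/4})$ intervals. Put $r_k=2\sigma_{k+1}\sqrt{\log k}$, and let $\mathcal C_k^+$ be the closed $r_k$-neighborhood of $\mathcal C_k$. For large $k$, its Lebesgue measure is at most
$$\delta\epsilon_{N_k}+O(k^{1/4}r_k)\le2\tau_k\sqrt{\log k}.$$
Among sets of a given length, the centered interval has the largest Gaussian probability. For a standard normal variable $X$, we thus have
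$$\mathbb P(m_{k+1}\notin\mathcal C_k^+\mid\mathcal H_k)\ge\mathbb P(|X|>\sqrt{\log k})$$
for all large $k$. The right side is not summable.

Lévy's conditional Borel–Cantelli lemma [21] states that adapted events occur infinitely often, almost surely, where their conditional probabilities have infinite sum. Hence $m_{k+1}\notin\mathcal C_k^+$ infinitely often. On the other hand, $\mathbb P(|\beta-m_{k+1}|>r_k)\le2k^{-2}$, so eventually $|\beta-m_{k+1}|\le r_k$. It follows that $\beta\notin\mathcal C_k$ infinitely often.

The prior is equivalent to Lebesgue measure. By Fubini's theorem, both lower bounds hold almost surely for almost every $\beta$. ∎
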